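# Parameter Estimation with Several Right-Hand Sides and Bounded Data Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekaran, Golub, Gu, and Sayed solved the min-max least-squares problem with one right-hand side and a coefficient matrix known up to a spectral-norm bound. We treat $k$ linearly independent right-hand sides that share one uncertain matrix, with the residual measured in a Schatten $p$-norm. For $1\le p\le2$ we describe all solutions. They come from a convex problem in two $k\times k$ matrices, and in a suitable basis each one splits into $k$ solutions of the one-column problem. When the uncertainty level lies between two explicit thresholds, the solution is unique and its regularization parameter is a matrix, the unique admissible root of a matrix secular equation. We also determine the complexity for every fixed rational $p\ge 1$ and for $p=\infty$, with $k$ part of the input. The problem is solvable to high accuracy in polynomial time if $p\le2$ or $p=\infty$. If $2<p<\infty$, computing either the optimal value or an optimal estimate to high accuracy is NP-hard.

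**Key words.** Least-squares estimation, robust estimation, multiple right-hand sides, Schatten norms, secular equation, Sylvester equation, NP-hardness.

**AMS subject classifications.** 15A24, 15A60, 65F20, 68Q17, 90C47, 93E24

## 1. Introduction

A linear model is often fitted with a coefficient matrix that is itself inexact. When a bound on the error is available, one can ask for the estimate whose largest possible residual is smallest. Chandrasekaran, Golub, Gu, and Sayed [6, Theorem 3.6] answered this question for a system $Ax\approx b$ with an error of spectral norm at most $\eta$. Two thresholds for $\eta$ separate three regimes. The estimate is an exact fit, a ridge estimate whose parameter solves a secular equation, or zero. El Ghaoui and Lebret [7] studied the problem independently by convex programming.

Later work added several sources of uncertainty [14], weighted and regularized costs [15], and other norms [5]. The matrix regression models of [5] perturb the unknown by general linear maps, and not by a common left factor.

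In many applications one matrix serves several responses, so that the system is $AX\approx B$. Ordinary least squares then separates by columns. Total least squares does not [16], and neither does the min-max problem, because a single perturbation must act on all columns. Stacking the columns produces the repeated uncertainty block $I_k\otimes\delta A$. For structured uncertainties of this kind, the general method of [7] guarantees only an upper bound.

Three choices of the residual norm are accessible by existing tools, and we do not claim their tractability as new. The nuclear norm leads to a sum of two norms. The spectral norm is covered by Petersen's lemma [13]. For the Frobenius norm, the inner maximization is a quadratic matrix problem of the kind for which Beck [2, 3] obtained exact semidefinite relaxations. To our knowledge, the other Schatten norms have not been treated, and no counterpart of the explicit solution in [6] is known even for the Frobenius norm.

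This paper supplies such a counterpart for all $1\le p\le 2$. It includes the thresholds, the secular equation, and a uniqueness criterion. It also shows that every solution consists of one-column estimates taken in a basis that depends on the data. We then prove that the problem is NP-hard for every rational $p$ with $2<p<\infty$. Thus, unless P = NP, it is tractable exactly for $p\in[1,2]\cup\{\infty\}$.

Two ideas are borrowed. Writing a Schatten norm as a minimum of weighted quadratic costs is familiar from multi-task learning [1]; we use two coupled weights. Our hardness proof passes through a quadratic problem over orthogonal matrices with a linear term. Hardness of such problems was asserted by Nemirovski [12] and proved in [17]. The device of forcing an orthogonal matrix toward a diagonal sign matrix in order to encode a cut appears in [18]. We prove the quantitative version that we need, and then transfer it to Schatten norms and to the estimate itself.

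The solution is collected in Sec. 3.4 and the complexity classification in Sec. 4.3.

## 2. Problem Formulation

We write $\|\cdot\|_p$ for the $\ell_p$ norm of the singular values. Thus $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. The Euclidean norm of a vector is $\|\cdot\|$. The exponent conjugate to $p$ is $q$, and $\langle Y,Z\rangle=\operatorname{tr}Y^TZ$.

**Problem 1.** *Given $A\in\mathbf R^{m\times n}$, $B\in\mathbf R^{m\times k}$, $\eta>0$, $\eta_b\ge0$, and $1\le p\le\infty$, find $\hat X\in\mathbf R^{n\times k}$ that attains*

$$\min_X\ \max\{\|(A+\delta A)X-(B+\delta B)\|_p:\ \|\delta A\|_\infty\le\eta,\ \|\delta B\|_p\le\eta_b\}.\tag{2.1}$$

For $k=1$ this is the problem of [6], whatever the value of $p$. We place no condition on $A$, but

*$B$ is assumed to have full column rank throughout.*

In particular, $k\le m$. If a nonzero $B$ is rank deficient, write $B=B'Q^T$ with $Q^TQ=I$ and $B'$ of full column rank. A solution $X'$ for $B'$ gives the solution $X'Q^T$ for $B$, since right multiplication by $Q$ does not increase a Schatten norm.

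### 2.1. Why the Columns Interact

For a fixed vector $v$, the residuals $((A+\delta A)X-B)v$ fill a ball of radius $\eta\|Xv\|$. Different vectors $v$ generally need different perturbations to reach the far side of their balls. Treating the columns separately therefore guards against events that cannot occur together.

Take $A=(1,1)^T$, $B=I_2$, $\eta=1$, $\eta_b=0$, and $p=2$. The rule of [6] returns zero for each column, and the squared cost is $2$. Now apply the same rule in the basis $(1,1)^T/\sqrt2$, $(1,-1)^T/\sqrt2$. The first vector is fitted exactly and the second is ignored. This gives $X=(\tfrac12,\tfrac12)$, with squared cost $3/2$. We shall see that for $p\le2$ a suitable change of basis always reaches the optimum.

## 3. From the Min-Max Problem to a Convex Problem of Order $k$

The perturbation $\delta B$ can be aligned with any residual, so it only adds $\eta_b$ to the cost. It suffices to study

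$$\mathcal L(X)=\max_{\|\delta A\|_\infty\le\eta}\|(A+\delta A)X-B\|_p,\qquad \nu=\min_X\mathcal L(X).$$

Comparing $\delta A$ with $-\delta A$ gives $\mathcal L(X)\ge\eta\|X\|_\infty$, so the minimum is attained.

**Lemma 3.1.** *Let $1\le p\le\infty$ and $R=B-AX$. Then*

$$\mathcal L(X)=\max\{\|RG\|_1+\eta\|XG\|_1:\ G\in\mathbf R^{k\times k},\ \|G\|_q\le1\}.\tag{3.1}$$

*Consequently, if $Y_1^TY_1\preceq W$ and $Y_2^TY_2\preceq W$, then*

$$\langle Y_1,R\rangle+\eta\langle Y_2,X\rangle\le\|W^{1/2}\|_q\,\mathcal L(X).\tag{3.2}$$

*Proof.* By duality of norms, $\mathcal L(X)$ is the maximum of $\langle Z,R\rangle+\eta\|XZ^T\|_1$ over $Z\in\mathbf R^{m\times k}$ with $\|Z\|_q\le1$. Since $k\le m$, these are the matrices $Z=QG^T$ with $Q^TQ=I_k$ and $\|G\|_q\le1$. The second term equals $\eta\|XG\|_1$, and the maximum of the first over $Q$ is $\|RG\|_1$. For (3.2), write $Y_i=C_iW^{1/2}$ with $\|C_i\|_\infty\le1$ and take $G$ proportional to $W^{1/2}$. □

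### 3.1. Solving the Convex Problem

For the rest of Sec. 3 let $1\le p\le2$. The exponent $r=p/(2-p)\in[1,\infty]$ is conjugate to $q/2$. Put

$$H=\eta^{-2}AA^T,\qquad \mathcal D=\{(S,T):\ S\succeq0,\ T\succeq0,\ \|S+T\|_r\le1\},$$

where $S$ and $T$ are symmetric of order $k$. For $S,T\succeq 0$ define

$$g(S,T)=\sup_{Y\in\mathbf R^{m\times k}}\ \big\{2\langle Y,B\rangle-\operatorname{tr}(Y^TYS)-\operatorname{tr}(Y^THYT)\big\}.$$

The function $g$ is convex, nonincreasing in each argument, and homogeneous of degree $-1$. It is finite exactly when the equation

$$YS+HYT=B\tag{3.3}$$

has a solution, and the solutions are then the maximizers. In that case

$$g(S,T)=\langle Y,B\rangle=\|YS^{1/2}\|_2^2+\eta^{-2}\|A^TYT^{1/2}\|_2^2 .$$

The difference $Y'$ of two solutions satisfies $A^TY'T^{1/2}=0$. Hence

$$X(S,T)=\eta^{-2}A^TYT\tag{3.4}$$

is well defined, and $B-AX(S,T)=YS$.

We call $(Y,W,S,T)$ a *certificate* if $(S,T)\in\mathcal D$, equation (3.3) holds, and

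$$W\succeq Y^TY,\quad W\succeq Y^THY,\quad (W-Y^TY)S=0,\quad (W-Y^THY)T=0,\tag{3.5}$$

$$\operatorname{tr}W(S+T)=\|W\|_{q/2}.\tag{3.6}$$

For a certificate, multiplying (3.3) by $Y^T$ gives

$$Y^TB=W(S+T).\tag{3.7}$$

Also $W\ne0$ and $S+T\succ0$, because $B$ has full column rank.

**Lemma 3.2.**

(a) *If $(S,T)\in\mathcal D$ and $g(S,T)<\infty$, then $\mathcal L(X(S,T))^2\le g(S,T)$.*

(b) *Certificates exist. In each of them $(S,T)$ minimizes $g$ on $\mathcal D$, and $\nu^2=g(S,T)=\|W\|_{q/2}$.*

(c) *Fix the pair $(Y,W)$ of one certificate. Every minimizer $(S,T)$ of $g$ on $\mathcal D$ completes it to a certificate. The solutions of Problem 1 are exactly the matrices $X(S,T)$ obtained from these minimizers.*

*Proof.* (a) Let $\|Z\|_q\le1$, $\|\delta A\|_\infty\le\eta$, and $X=X(S,T)$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\langle Z,B-(A+\delta A)X\rangle&=\langle ZS^{1/2},YS^{1/2}\rangle-\eta^{-2}\langle ZT^{1/2},\delta A\,A^TYT^{1/2}\rangle\\&\le\big(\operatorname{tr}Z^TZ(S+T)\big)^{1/2}g(S,T)^{1/2}.\end{aligned}$$

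Hölder's inequality bounds the trace by $\|Z\|_q^2\|S+T\|_r\le1$.

(b) Maximize $2\langle Y,B\rangle-\|W\|_{q/2}$ subject to $Y^TY\preceq W$ and $Y^THY\preceq W$. This is a convex program, and it is strictly feasible at $(0,I)$. Its maximum is attained because $\|W\|_{q/2}\ge\|Y\|_\infty^2$. Hence there are Lagrange multipliers $S,T\succeq0$ satisfying (3.5). Stationarity in $Y$ is (3.3). Stationarity in $W$ says that $S+T$ is a subgradient of $\|\cdot\|_{q/2}$ at $W$, which gives $\|S+T\|_r\le1$ and (3.6).

For any certificate, (3.6) and (3.7) give $g(S,T)=\langle Y,B\rangle=\|W\|_{q/2}$. Apply (3.2) with $Y_1=Y$ and $Y_2=A^TY/\eta$. This yields $\langle Y,B\rangle\le\|W\|_{q/2}^{1/2}\mathcal L(X)$ for every $X$, so $\nu^2\ge g(S,T)$. Part (a) gives $\nu^2\le g$ on all of $\mathcal D$.

(c) For any minimizer $(S,T)$,

$$\begin{aligned}\nu^2=2\langle Y,B\rangle-\|W\|_{q/2}&\le2\langle Y,B\rangle-\operatorname{tr}W(S+T)\\&\le2\langle Y,B\rangle-\operatorname{tr}(Y^TYS)-\operatorname{tr}(Y^THYT)\le g(S,T)=\nu^2.\end{aligned}$$

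Equality in the three inequalities gives (3.6), (3.5), and (3.3), respectively. By (a), $X(S,T)$ is a solution.

Conversely, let $X$ be a solution and $R=B-AX$. Consider the program

$$\max\{2\langle Y_1,R\rangle+2\eta\langle Y_2,X\rangle-\|W'\|_{q/2}:\ Y_1^TY_1\preceq W',\ Y_2^TY_2\preceq W'\}.$$

By (3.2) its value is at most $\mathcal L(X)^2=\nu^2$. This value is attained at $(Y,A^TY/\eta,W)$. As in (b), the multipliers at that point form a pair $(S,T)\in\mathcal D$ satisfying (3.5) and (3.6), together with $R=YS$ and $\eta X=\eta^{-1}A^TYT$. These two equations give (3.3) and $X=X(S,T)$. □

### 3.2. The Matrix Secular Equation

Let $U$ be a square matrix of left singular vectors of $A$, so that $AA^T=U\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)U^T$. Here the singular values are padded with zeros if $m>n$. Let $b_i^T$ be the $i$th row of $U^TB$.

For a real $k\times k$ matrix $\Lambda$ with positive eigenvalues, define $P$ and $E$ by

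$$AA^TP+P\Lambda=B,\qquad E=P(\Lambda+\eta^2I).\tag{3.8}$$

The *secular function* is

$$\mathcal G(\Lambda)=P^T(AA^T-\eta^2I)P=\sum_{i=1}^m(\sigma_i^2-\eta^2)(\Lambda+\sigma_i^2I)^{-T}b_ib_i^T(\Lambda+\sigma_i^2I)^{-1}.\tag{3.9}$$

We call $\Lambda$ *admissible* if $(E^TE)^{1-p/2}\Lambda$ is symmetric positive definite. For $p=2$ the power is read as $I$, so the condition is simply $\Lambda=\Lambda^T\succ0$. For $k=1$, admissible means positive, and (3.9) is the secular function of [6].

We need the equality case of Hölder's inequality. For any $E$ with $k$ columns, of full column rank if $p<2$, put

$$\rho(E)=(E^TE)^{1-p/2}/\|E\|_p^{2-p},$$

with $\rho(E)=I$ if $p=2$. Evaluating the norms in an eigenbasis of $E^TE$ shows that $\rho=\rho(E)$ and $W=\rho^{-1}E^TE\rho^{-1}$ satisfy

$$\|\rho\|_r=1,\qquad\operatorname{tr}W\rho=\|W\|_{q/2}=\|E\|_p^2.\tag{3.10}$$

Conversely, suppose that $p<2$, $\rho\succ0$, $\|\rho\|_r\le1$, $W\succeq0$, and $\operatorname{tr}W\rho=\|W\|_{q/2}>0$. Then $\|\rho\|_r=1$. Moreover, $\rho$ is a multiple of $W^{q/2-1}$ if $p>1$, and $W$ is a multiple of $I$ if $p=1$. In both cases,

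$$\rho W\rho=E^TE\quad\Longrightarrow\quad\rho=\rho(E).\tag{3.11}$$

**Lemma 3.3.** *If $\Lambda$ is an admissible root of $\mathcal G$, then $\Lambda=\eta^2T^{-1}S$ for a minimizer $(S,T)$ of $g$ on $\mathcal D$. The matrix $\hat X=A^TP$ solves Problem 1, it satisfies $A^TA\hat X+\hat X\Lambda=A^TB$, and $\nu=\|E\|_p$.*

*Proof.* Let $\rho=\rho(E)$. The matrix

$$\eta^{-2}(\Lambda+\eta^2I)\rho^{-1}=\rho^{-1}+\eta^{-2}\rho^{-1}(\rho\Lambda)\rho^{-1}$$

is symmetric and exceeds $\rho^{-1}$. Let $T$ be its inverse and $S=\rho-T$. Then $S,T\succ0$ and $\Lambda=\eta^2T^{-1}S$.

Put $Y=\eta^2PT^{-1}=E\rho^{-1}$ and $W=Y^TY$. Equation (3.3) is the first equation of (3.8). The equation $\mathcal G(\Lambda)=0$ gives $Y^THY=W$, and hence (3.5). Finally, (3.10) gives (3.6). So we have a certificate with $X(S,T)=A^TP$. Multiplying (3.8) by $A^T$ gives the Sylvester equation. □

### 3.3. Locating the Solution

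For $b\ne0$, the thresholds of [6] are

$$\tau_2(b)=\frac{\|A^Tb\|}{\|b\|},\qquad \tau_1(b)=\frac{\|A^\dagger b\|}{\|(AA^T)^\dagger b\|},$$

where we set $\tau_1(b)=0$ if $b\notin\operatorname{range}A$. Let $\tau_j^-$ and $\tau_j^+$ be the infimum and the supremum of $\tau_j(b)$ over nonzero $b\in\operatorname{range}B$.

**Lemma 3.4.** *If $\hat X$ is a solution and $v\neq0$, then*

$$\hat Xv=0\ \Longrightarrow\ \tau_2(Bv)\le\eta,\qquad A\hat Xv=Bv\ \Longrightarrow\ \tau_1(Bv)\ge\eta.\tag{3.12}$$

*Zero is a solution if and only if $\eta\ge\tau_2^+$. Some solution satisfies $A\hat X=B$ if and only if $\eta\le\tau_1^-$, and $A^\dagger B$ is then a solution.*

*Proof.* Take a certificate for $\hat X$. If $\hat Xv=0$, then $Bv=Yu$ with $u=Sv$. By (3.5),

$$\|Bv\|^2=u^TWu\ge\eta^{-2}\|A^TBv\|^2.$$

If $A\hat Xv=Bv$, then $Bv=Hy$ with $y=YTv$. Now (3.5) gives $\|A^Ty\|\ge\eta\|y\|$. We have $A^\dagger Bv=\eta^{-2}A^Ty$ and $\|(AA^T)^\dagger Bv\|\le\eta^{-2}\|y\|$, so $\tau_1(Bv)\ge\eta$. This proves (3.12) and both "only if" statements.

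If $\eta\ge\tau_2^+$, take $S=\rho(B)$, $T=0$, $Y=BS^{-1}$, and $W=Y^TY$. If $\eta\le\tau_1^-$, then $\operatorname{range}B\subseteq\operatorname{range}A$, and we take

$$S=0,\quad T=\rho(\eta A^\dagger B),\quad Y=\eta^2(AA^T)^\dagger BT^{-1},\quad W=Y^THY.$$

In each case (3.3) is immediate, the assumption on $\eta$ gives the nontrivial inequality in (3.5), and (3.10) gives (3.6). The resulting estimates are $0$ and $A^\dagger B$. □

**Lemma 3.5.** *Any two solutions satisfy $(A^TA-\eta^2I)(\hat X-\hat X')=0$. If $\tau_1^+<\eta<\tau_2^-$, then the solution is unique and $\mathcal G$ has exactly one admissible root.*

*Proof.* Let $(S,T)$ and $(S',T')$ be minimizers, completed by the same $(Y,W)$. Put $\rho=S+T$ and $\rho'=S'+T'$. By (3.7), $W\rho=W\rho'$, and $\ker W\subseteq\ker Y$. Writing (3.3) as $B=Y\rho+(H-I)YT$, we obtain

$$Y\rho=Y\rho',\qquad(H-I)Y(T-T')=0.\tag{3.13}$$

Multiplying the second identity by $A^T$ proves the first assertion.

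Now let $\tau_1^+<\eta<\tau_2^-$. If $Tv=0$ then $\hat Xv=0$, and if $Sv=0$ then $A\hat Xv=Bv$. So (3.12) forces $S,T\succ0$, and (3.5) gives $Y^TY=W=Y^THY$.

Suppose that $(H-I)YTv=0$ for some $v\ne0$. Then $Bv=Y\rho v$, so $\tau_2(Bv)=\eta$, which is excluded. Hence $(H-I)Y$ has full column rank, and so does $Y$. By (3.13), the minimizer is unique. The solution is therefore unique, and by Lemma 3.3 there is at most one admissible root.

Put $\Lambda=\eta^2T^{-1}S$, which has positive eigenvalues. Then $P=\eta^{-2}YT$ and $E=Y\rho$, and $\mathcal G(\Lambda)=0$. If $p<2$, then $\rho=\rho(E)$ by (3.11). If $p=2$, the pair $(S,I-S)$ is also a minimizer by monotonicity, so $\rho=I$. In either case, $\rho\Lambda=\eta^2(S+ST^{-1}S)\succ0$ shows that $\Lambda$ is admissible. □

Let $\varphi(b)=\min_x(\|Ax-b\|+\eta\|x\|)$. This is the one-column problem solved in [6].

**Lemma 3.6.** *For every solution $\hat X$ there is a basis $v_1,\dots,v_k$ of $\mathbf R^k$ such that $\hat Xv_j$ attains $\varphi(Bv_j)$ for each $j$. If $p=2$, the basis can be chosen orthonormal, and*

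$$\nu^2=\min\Big\{\sum_{j}\varphi(Bv_j)^2:\ v_1,\dots,v_k\text{ orthonormal}\Big\}.\tag{3.14}$$

*Proof.* Take a certificate for $\hat X$ and put $\rho=S+T\succ0$. Choose a basis with $Sv_j=\theta_j\rho v_j$, where $0\le\theta_j\le1$. Put $y_j=Y\rho v_j$ and $w_j=v_j^T\rho W\rho v_j$. Then

$$Bv_j=\theta_jy_j+(1-\theta_j)Hy_j,\qquad\hat Xv_j=(1-\theta_j)\eta^{-2}A^Ty_j.$$

By (3.5), $\|y_j\|^2\le w_j$, with equality if $\theta_j>0$. Likewise $\eta^{-2}\|A^Ty_j\|^2\le w_j$, with equality if $\theta_j<1$. Also $w_j>0$, since $Bv_j\ne0$. It follows that

$$\|A\hat Xv_j-Bv_j\|+\eta\|\hat Xv_j\|=\sqrt{w_j}.$$

For any $x$, on the other hand,

$$w_j=y_j^TBv_j=y_j^T(Bv_j-Ax)+(A^Ty_j)^Tx\le\sqrt{w_j}\,\big(\|Ax-Bv_j\|+\eta\|x\|\big).$$

Thus $\hat Xv_j$ attains $\varphi(Bv_j)=\sqrt{w_j}$.

If $p=2$, replace $T$ by $I-S$. This is again a minimizer, and the first identity in (3.13) shows that $\hat X$ is unchanged. Now $\rho=I$, the basis can be taken orthonormal, and $\nu^2=\operatorname{tr}W=\sum_jw_j$. For any other orthonormal basis, the columnwise estimate has squared cost at most $\sum_j\varphi(Bv_j)^2$. This proves (3.14). □

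### 3.4. Statement of the Solution for $1\le p\le2$

Lemmas 3.2–3.6 together prove the following result.

**Theorem 3.7.** *Let $1\le p\le2$, $\eta>0$, and $\eta_b\ge0$. Let $A$ be arbitrary and let $B$ have full column rank. Problem 1 has a solution, and its solutions do not depend on $\eta_b$. They are obtained as follows.*

- *Compute the SVD of $A$ and the rows $b_i^T$ of $U^TB$.*
- *Over $S,T\succeq0$ with $\|S+T\|_{p/(2-p)}\le1$, minimize the convex function*
$$g(S,T)=\sum_{i=1}^m b_i^T\big(S+\sigma_i^2\eta^{-2}T\big)^\dagger b_i .$$
*A term is $+\infty$ when $b_i$ is outside the range of the matrix being inverted.*

*For every $\eta$:*

1. *The optimal cost is $\eta_b+\sqrt{\min g}$. The solutions are exactly the matrices $X(S,T)$ of (3.4) at the minimizers of $g$.*
2. *The solution is unique if $\eta$ is not a singular value of $A$.*
3. *For each solution $\hat X$ there is a basis $v_1,\dots,v_k$ such that $\hat Xv_j$ solves the one-column problem with right-hand side $Bv_j$. For $p=2$ the basis can be chosen orthonormal, and (3.14) holds.*

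*In terms of the thresholds:*

4. *Zero is a solution if and only if $\eta\ge\tau_2^+$.*
5. *Some solution satisfies $A\hat X=B$ if and only if $\eta\le\tau_1^-$. In that case $A^\dagger B$ is a solution.*
6. *If $\tau_1^+<\eta<\tau_2^-$, then the solution is unique and is given by*
$$A^TA\hat X+\hat X\Lambda=A^TB,$$
*where $\Lambda$ is the unique admissible root of $\mathcal G(\Lambda)=0$.*

For $k=1$, items 4–6 cover all values of $\eta$ and reproduce the formulas of [6, Theorem 3.6]. For $k>1$ they leave intermediate ranges of $\eta$, which are covered by items 1–3. Item 6 applies to every $\eta<\tau_2^-$ when the ranges of $A$ and $B$ meet only at zero.

## 4. The Remaining Schatten Norms

### 4.1. The Spectral Norm

For $p=\infty$ a scalar regularization parameter is enough. This is a direct consequence of Petersen's lemma [13], which reads as follows. For symmetric $M$, the inequality $M+F_1^T\Delta F_2+F_2^T\Delta^TF_1\prec0$ holds for all $\|\Delta\|_\infty\le1$ if and only if $M+\xi F_1^TF_1+\xi^{-1}F_2^TF_2\prec0$ for some $\xi>0$.

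For $0<\theta<1$ put

$$X_\theta=\Big(A^TA+\frac{\eta^2\theta}{1-\theta}I\Big)^{-1}A^TB,\qquad M(\theta)=B^T(\theta I+(1-\theta)H)^{-1}B.$$

**Lemma 4.1.** *For $p=\infty$ we have $\mathcal L(X_\theta)^2\le\|M(\theta)\|_\infty$ and $\nu^2=\inf_{0<\theta<1}\|M(\theta)\|_\infty$. The function $\|M(\theta)\|_\infty$ is convex.*

*Proof.* Let $R=B-AX$. The inequality $\mathcal L(X)<\omega$ means that

$$\begin{bmatrix}-\omega I&R-\delta AX\\(R-\delta AX)^T&-\omega I\end{bmatrix}\prec0$$

for all allowed $\delta A$. Apply Petersen's lemma, write $\xi=(1-\theta)\omega$, and take a Schur complement. The condition becomes

$$\theta^{-1}R^TR+\eta^2(1-\theta)^{-1}X^TX\prec\omega^2I\quad\text{for some }\theta\in(0,1).$$

Completing the square shows that $X_\theta$ minimizes the left side in the semidefinite order, with minimum $M(\theta)$. Convexity follows from that of the matrix inverse. □

### 4.2. Encoding a Cut when $2<p<\infty$

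Fix a rational $p\in(2,\infty)$ and put $s=p/2>1$. Constants in $O(\cdot)$ depend only on $p$. The notation introduced below is local to this subsection and the next.

Take a graph on $N$ vertices with adjacency matrix $(e_{ij})$. By adding isolated vertices, we may assume that $N$ exceeds any given constant depending on $p$. Let $h\in\mathbf Q^N$ satisfy $\sum_i|h_i|\le1/8$, and let $\gamma\in(0,1/N]$ be rational. For $z\in\{\pm1\}^N$ put

$$w(z)=\operatorname{cut}(z)+h^Tz,\qquad\mu=\max_zw(z).$$

Every maximizer of $w$ is a maximum cut. We call the instance *isolated* if some $z^*$ satisfies $w(z)\le w(z^*)-\gamma$ for all $z\ne z^*$.

Set

$$\kappa=\gamma N^{-6},\qquad\beta=\kappa/(s-1),\qquad t=\kappa^3.$$

Define the symmetric matrix $C$ by $C_{ij}=|i-j|e_{ij}$ for $i\ne j$ and $C_{ii}=\beta h_i$. Then $\|C\|_2\le N^2$. On the orthogonal group $\mathcal O_N$ define

$$\psi(V)=\beta\langle C,V\rangle-\tfrac12\sum_{i,j}(i-j)^2V_{ij}^2 .$$

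A real function $\chi$ on $\mathcal O_N$ is called *small* if it has the following property. For each $V\in\mathcal O_N$ and each real skew-symmetric $K$ with $\|K\|_2=1$, the function $\tau\mapsto\chi(Ve^{\tau K})$ extends analytically to the complex disc $|\tau|\le1$, with modulus $O(\beta^2\gamma/N)$ there.

**Lemma 4.2.** *If $\chi$ is small, then*

$$\max_{\mathcal O_N}(\psi+\chi)=\beta^2\big(\mu+O(\gamma/N)\big).$$

*If the instance is also isolated, then all maximizers lie in*

$$\mathcal N=\{V\in\mathcal O_N:\ \|V-\operatorname{diag}z^*\|_2\le N^{-3}\},$$

*and $\psi+\chi$ has only one critical point in $\mathcal N$.*

*Proof.* With $F_{ij}=|i-j|V_{ij}$ we have

$$\psi(V)=\sum_{i\ne j}\big(\beta e_{ij}F_{ij}-\tfrac12F_{ij}^2\big)+\beta^2\sum_ih_iV_{ii}.\tag{4.1}$$

We first prove the lower bound. Given $z$, let $K_{ij}=\beta z_i/|i-j|$ if $ij$ is a cut edge, and $K_{ij}=0$ otherwise. Then $K$ is skew-symmetric and $\|K\|_2\le\beta N$. The matrix $V=(\operatorname{diag}z)e^K$ differs from $(\operatorname{diag}z)(I+K)$ by $O(\beta^2N^2)$ in Frobenius norm. Up to an error $O(\beta^2N^3)$ in that norm, $F$ therefore equals $\beta$ on the cut edges and zero elsewhere. By (4.1),

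$$\psi(V)\ge\beta^2w(z)-O(\beta^3N^4).$$

Next let $V$ maximize $\psi+\chi$. Comparison with $I$ gives $\frac12\|F\|_2^2\le\beta N\|F\|_2+\beta^2$, so $\|F\|_2\le\delta:=3\beta N$. Put $z_i=\operatorname{sign}V_{ii}$. Since the rows of $V$ have unit length,

$$\sum_i|V_{ii}-z_i|\le\delta^2,\qquad\|V-\operatorname{diag}z\|_2\le2\delta .$$

Expanding $VV^T=I$ about $\operatorname{diag}z$ gives $|z_iV_{ji}+z_jV_{ij}|\le4\delta^2$ for $i\neq j$.

An uncut edge thus contributes at most $4\beta N\delta^2$ to (4.1). A cut edge contributes at most $\beta^2$, and a nonedge at most zero. Hence

$$\psi(V)\le\beta^2w(z)+O(\beta^3N^5).$$

Since $\beta N^5=O(\gamma/N)$, the formula for the maximum follows. We also obtain $w(z)\ge\mu-O(\gamma/N)$. In the isolated case this forces $z=z^*$, and so $V\in\mathcal N$.

Finally, let $V\in\mathcal O_N$ be within $O(N^{-3})$ of $\operatorname{diag}z^*$, and let $K$ be skew-symmetric with $\|K\|_2=1$. The second derivative of $\psi(Ve^{\tau K})$ at zero is

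$$\beta\langle C,VK^2\rangle-\sum_{i,j}(i-j)^2(VK)_{ij}^2-\sum_{i,j}(i-j)^2V_{ij}(VK^2)_{ij}.$$

The first and third terms are $O(1/N)$. The middle sum is at least $1-O(N^{-3})$, because $(\operatorname{diag}z^*)K$ has zero diagonal and unit norm. By Cauchy's estimate, the second derivative of $\chi$ is $O(\beta^2)$. So the second derivative of $\psi+\chi$ is negative.

Two distinct points of $\mathcal N$ are joined by an arc $Ve^{\tau K}$ of length $O(N^{-3})$. The function $\psi+\chi$ is strictly concave on this arc, so its derivative cannot vanish at both ends. □

We now realize $\psi$ as the leading nonconstant term of a Schatten norm. Put $D=\operatorname{diag}(1,\dots,N)$, $J=I+tD$, and

$$R_0=\begin{bmatrix}J&0\end{bmatrix},\qquad X_0=\begin{bmatrix}t^2\kappa C&J\end{bmatrix},$$

$$a=\tfrac12(t^{-2}+t^2),\qquad a_0=\tfrac12(t^{-2}-t^2),\qquad c=a_0/a,\qquad\lambda=a_0^{-2}.$$

Then $a^2-a_0^2=1$ and $\lambda=O(t^4)$. For $U,V\in\mathcal O_N$ define

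$$\Phi(V)=\|R_0+VX_0\|_p^p,\qquad\Phi_U(V)=\|R_0+VX_0+\lambda(I-VU^T)R_0\|_p^p.$$

**Lemma 4.3.** *Each of the functions $\Phi$ and $\Phi_U$ has the form*

$$2^s\big[c_0+s(s-1)t^2(\psi+\chi)\big]$$

*for a small function $\chi$, where $c_0=N+2st\operatorname{tr}D+s(2s-1)t^2\operatorname{tr}D^2$.*

*Proof.* Let $V=V_0e^{\tau K}$, with $V_0\in\mathcal O_N$, $K$ as in the definition of smallness, and $\tau$ complex with $|\tau|\le1$. Then $VV^T=V^TV=I$ and $\|V\|_\infty\le3$.

Let $Z$ be the matrix inside the norm in $\Phi$ or $\Phi_U$. Since $\kappa\|C\|_\infty\le1$ and $\lambda=O(t^4)$, in both cases $\frac12ZZ^T=I+\Xi$ with

$$\Xi=t(D+VDV^T)+\tfrac{t^2}2\big(D^2+VD^2V^T+\kappa CV^T+\kappa VC\big)+O(Nt^3).$$

The error is measured in the spectral norm, and $\|\Xi\|_\infty=O(Nt)$. The binomial series defines $\operatorname{tr}(I+\Xi)^s$ analytically in $\tau$, and

$$\operatorname{tr}(I+\Xi)^s=N+s\operatorname{tr}\Xi+\tfrac{s(s-1)}2\operatorname{tr}\Xi^2+O(N^4t^3).$$

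Up to errors $O(N^4t^3)$,

$$\operatorname{tr}\Xi=2t\operatorname{tr}D+t^2\operatorname{tr}D^2+t^2\kappa\sum_{i,j}C_{ij}V_{ij},\qquad\operatorname{tr}\Xi^2=2t^2\big(\operatorname{tr}D^2+\operatorname{tr}DVDV^T\big).$$

Orthogonality gives $\operatorname{tr}DVDV^T=\operatorname{tr}D^2-\frac12\sum_{i,j}(i-j)^2V_{ij}^2$. Substitution yields the stated form with $\chi=O(N^4t)=O(\beta^2\gamma/N)$. □

The instance of Problem 1 is

$$\eta=1,\qquad\eta_b=0,\qquad A=\begin{bmatrix}aI_N\\0\end{bmatrix},\qquad B=\begin{bmatrix}aX_0\\-c^{-1}R_0\end{bmatrix}.\tag{4.2}$$

Here $m=k=2N$ and $n=N$. The data are rational, $A$ has full column rank, and $B$ is nonsingular.

**Lemma 4.4.** *For $U\in\mathcal O_N$ put $X_U=X_0-\lambda U^TR_0$. Then*

$$\mathcal L(X)^p\ge\Phi(U)+a_0^p\|X-X_U\|_p^p\quad\text{for all }X,\tag{4.3}$$

$$\mathcal L(X_U)^p=\max_{V\in\mathcal O_N}\Phi_U(V).\tag{4.4}$$

*If the instance is isolated and $U$ maximizes $\Phi$, then $\nu^p=\Phi(U)$.*

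*Proof.* Let $\Delta=\begin{bmatrix}-a^{-1}I\\cU\end{bmatrix}$. Direct multiplication gives

$$\Delta^T\Delta=I,\qquad(A+\Delta)^T\Delta=0,\qquad(A+\Delta)^T(A+\Delta)=a_0^2I,$$

$$(A+\Delta)X_U-B=\Delta U^T(R_0+UX_0).$$

The Gram matrix of $(A+\Delta)X-B$ is therefore

$$(R_0+UX_0)^T(R_0+UX_0)+a_0^2(X-X_U)^T(X-X_U).$$

McCarthy's inequality [10] states that $\operatorname{tr}(M_1+M_2)^s\ge\operatorname{tr}M_1^s+\operatorname{tr}M_2^s$ for $M_1,M_2\succeq0$ and $s\ge1$. This proves (4.3).

Next,

$$AX_U-B=\begin{bmatrix}-a\lambda U^T\\c^{-1}I\end{bmatrix}R_0=QR_1,$$

where $R_1=(1+\lambda)R_0$ and $Q^TQ=I_N$. Let $\|\delta A\|_\infty\le1$ and put $\Gamma=Q^T\delta A$. The Gram matrix of $QR_1+\delta AX_U$ is at most

$$R_1^TR_1+X_U^TX_U+R_1^T\Gamma X_U+X_U^T\Gamma^TR_1 .$$

The contraction $\Gamma$ is a convex combination of orthogonal matrices $V$. The displayed matrix is the same combination of the Gram matrices of $R_1+VX_U$. Since $\operatorname{tr}M^s$ is monotone and convex for $M\succeq0$, we obtain

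$$\mathcal L(X_U)^p\le\max_V\|R_1+VX_U\|_p^p=\max_V\Phi_U(V).$$

The choices $\delta A=QV$ give equality, which proves (4.4).

Now suppose that the instance is isolated and that $U$ maximizes $\Phi$. By Lemmas 4.2 and 4.3, $U\in\mathcal N$. Along $V=e^{\tau K}U$, with $K$ skew-symmetric, the matrix inside $\Phi_U$ starts at $Z=R_0+UX_0$ with derivative

$$(1+\lambda)KUX_0-\lambda KZ.$$

The differential of $\|\cdot\|_p^p$ at $Z$ vanishes on $KUX_0$, because $U$ is critical for $\Phi$. It vanishes on $KZ$ by orthogonal invariance. So $U$ is also critical for $\Phi_U$, and Lemmas 4.2 and 4.3 show that it maximizes $\Phi_U$. Hence $\mathcal L(X_U)^p=\Phi_U(U)=\Phi(U)$. By (4.3), this value is $\nu^p$. □

### 4.3. Statement of the Complexity Classification

Call $X$ *$\epsilon$-optimal* if $\mathcal L(X)\le(1+\epsilon)\nu$.

**Theorem 4.5.** *Fix a rational $p\ge1$, or $p=\infty$. The input consists of rational $A$, $B$, $\eta>0$, and $\epsilon\in(0,1/4]$, where $B$ has full column rank. All dimensions are part of the input.*

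*First case: $p\le2$ or $p=\infty$. An $\epsilon$-optimal estimate, and the value $\nu$ to relative accuracy $\epsilon$, can be computed in time polynomial in the size of the data and $\log(1/\epsilon)$.*

*Second case: $2<p<\infty$.*

1. *Approximating $\nu$ to relative accuracy $k^{-58}$ is NP-hard, even for integer data bounded by a polynomial in $k$.*
2. *Unless P = NP, no algorithm finds an $\epsilon$-optimal estimate in time polynomial in the size of the data and $\log(1/\epsilon)$.*
3. *Unless NP = RP, no algorithm finds one in time polynomial in the size of the data and $1/\epsilon$.*

*Proof.* Let $p\le2$, and let $\mathcal D_\epsilon$ be the part of $\mathcal D$ on which $S,T\succeq\frac{\epsilon}{2k}I$. The map

$$(S,T)\mapsto(1-\epsilon)(S,T)+\tfrac{\epsilon}{2k}(I,I)$$

sends $\mathcal D$ into $\mathcal D_\epsilon$ and increases $g$ by a factor of at most $(1-\epsilon)^{-1}$. With $g_0=g(I,I)$, monotonicity gives $g_0\le\nu^2$, and $g_0\le g\le2kg_0/\epsilon$ on $\mathcal D_\epsilon$. The set $\mathcal D_\epsilon$ contains the ball of radius $1/(8k)$ about $(I,I)/(4k)$ and lies in a ball of radius $\sqrt{2k}$.

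The ellipsoid method [4] therefore finds a pair with $g\le(1+3\epsilon)\nu^2$ in $O(k^4\log(k/\epsilon))$ steps. Lemma 3.2(a) turns this pair into an estimate. Rescaling $\epsilon$ gives the stated accuracy.

For rational $S,T\succ0$, both $g(S,T)$ and $X(S,T)$ are rational and follow from (3.3) by elimination. Membership in $\mathcal D_\epsilon$ can be tested to any accuracy in polynomial time. So the finite-precision ellipsoid method [9, Chapter 4] applies to the epigraph of $g/g_0$ over $\mathcal D_\epsilon$, truncated at height $4k/\epsilon$. A slight violation of the norm constraint is harmless, because scaling $(S,T)$ leaves $X(S,T)$ unchanged.

For $p=\infty$, the same argument applies to Lemma 4.1 on the interval $\epsilon/2\le\theta\le1-\epsilon/2$.

Now let $2<p<\infty$. We use the instance (4.2) and the NP-hardness of maximum cut [8]. Let $U$ maximize $\Phi$. Lemma 4.4 gives $\max\Phi\le\nu^p\le\max\Phi_U$. By Lemmas 4.2 and 4.3,

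$$2^{-s}\nu^p=c_0+\frac{s}{s-1}\,\kappa^8\big(\mu+O(\gamma/N)\big).\tag{4.5}$$

For item 1, take $h=0$ and $\gamma=1/N$. Then $\mu$ is the size of a maximum cut, $\kappa^8=N^{-56}$, and $\nu^p=O(N)$. Knowing $\nu$ to relative accuracy $k^{-58}$ determines $\mu$ from (4.5) with error $O(1/N)$, and hence exactly. Multiplying $A$, $B$, and $\eta$ by a common denominator makes the data polynomially bounded integers.

For items 2 and 3, suppose that the instance is isolated. Let $X$ be $\epsilon$-optimal with $\epsilon=t^{\lceil2p\rceil+1}$. By (4.3) and the equality $\nu^p=\Phi(U)$,

$$\|X-X_U\|_\infty=O\big(\lambda^{1/2}(\epsilon N)^{1/p}\big)\le\lambda/4 .$$

Thus $\lambda^{-1}(X_0-X)_{ii}$ is within $1/4$ of $(U^TR_0)_{ii}=(1+ti)U_{ii}$ for $1\le i\le N$. Since $U\in\mathcal N$, its sign is $z_i^*$. So $X$ reveals a maximum cut.

The choice $h_i=2^{-i-3}$, $\gamma=2^{-N-2}$ always gives an isolated instance. Its data have polynomial size and $\log(1/\epsilon)=O(N)$. This proves item 2.

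For item 3, choose the numbers $16N^2h_i$ independently and uniformly from $\{1,\dots,2N\}$, and put $\gamma=1/(8N^2)$. The isolation lemma [11] states that, under such weights, any nonempty family of subsets of $\{1,\dots,N\}$ has a unique member of largest weight with probability at least $1/2$. Apply it to the sets $\{i:z_i=1\}$ of the maximum cuts. The instance is then isolated with probability at least $1/2$, and $1/\epsilon$ is polynomial in $N$. The size of the resulting cut can be checked directly, so the assumed algorithm would imply NP = RP. □

*Remark.* For $p\le2$, the number of ellipsoid steps does not depend on $A$, $B$, or $\eta$. The rows $b_i^T$ with $\sigma_i=0$ enter $g$ only through their $k\times k$ Gram matrix. After the SVD, simultaneous diagonalization of $S$ and $T$ evaluates $g$ and its gradient in $O((n+k)k^2)$ operations. For fixed $k$ and $\epsilon$, the arithmetic cost is therefore of the same order as in [6].

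## 5. Conclusion

For residuals measured in a Schatten norm with $1\le p\le2$, the solution of [6] extends to any number of linearly independent right-hand sides. Each of the two thresholds becomes a pair, the regularization parameter becomes a matrix, and every solution consists of one-column estimates in a suitable basis. The spectral norm needs only a scalar parameter. For every rational $p$ with $2<p<\infty$, the problem is NP-hard.

We leave the following questions open.

1. Our hardness results concern small relative errors. Can every fixed relative error be achieved in polynomial time when $2<p<\infty$?
2. Is there a fast, globally convergent iteration for the matrix secular equation that avoids a general convex solver?
3. Which other unitarily invariant norms, for the residual or for $\delta A$, lead to tractable problems?
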